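\documentclass[12pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}
\title{Learning Whom to Seed: Minimax Theory for Targeting under Network Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case cost of learning whom to seed in a single social network. A planner informs $k$ of $n$ households, one at a time, and observes only whether they participate. Information then spreads by word of mouth. The network and the transmission law are known, and participants transmit at least as fast as non-participants. Decisions are independent, with bounded log-odds given by an unknown message-passing model that has fixed depth, smoothness $\beta$, $d$ covariates, and embeddings of dimension at most $d$. For budgets up to a small fixed share of $n$, the minimax relative loss in total participation, in the worst case over networks and time horizons, is of exact order $\min\{1,(n^{\beta+d}/k^{2\beta+d})^{1/(3\beta+2d)}\}$. The loss tends to zero when $k$ is of larger order than $n^{(\beta+d)/(2\beta+d)}$, and to one when $k$ is of smaller order. The upper bound does not restrict degrees, the horizon, or the distance from an epidemic threshold. The results are statistical, and no efficient algorithm is claimed.
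\end{abstract}

\begin{description}
\item[{\small Keywords:}] {\small Social networks, information diffusion, graph neural networks, policy learning, minimax regret.}
\item[{\small JEL Classification:}] {\small C14, C44, C45, D85}
\end{description}
\newpage

\section{Introduction}

Many programs reach most of their beneficiaries second hand. A lender, a health agency, or an extension service talks to a few people and relies on them to tell the others. Whom it talks to can decide whether the program succeeds. In the microfinance study of \citet{BCDJ}, households that took a loan were several times more likely to pass the news on than households that declined. The value of an initial recipient, or \textit{leader}, therefore depends on the willingness to participate of every household along the routes that start from her. This willingness is rarely known in advance.

\citet{WGO} supply a flexible model for it. In their framework, a household's log-odds of participating, which they call its network heterogeneity, is built by repeatedly combining its own features with the average features of its neighbors. They derive a convergence rate for a graph neural network (GNN) estimator of this quantity; see \citet{LL} and \citet{CDKS} for related theory. Their application ends with a proposal for policy: fit the model to the decisions of past leaders, and select leaders who score well on both predicted participation and centrality. The stated aim is to raise overall participation, but no guarantee for that aim is given. It is left open whether leaders' decisions contain enough information to seed a network well, and how many leaders are needed.

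The difficulty is that diffusion magnifies errors. Near an epidemic threshold, or near a deadline, a slight change in participation probabilities can turn a large cascade into a small one. Such fragility is well documented for forecasts \citep{CGMTW} and for the influence maximization problem of \citet{KKT}; see \citet{HK}. For errors in link probabilities, \citet{CLTZZ} bound the change in expected spread by the largest error times the number of nodes times the number of links, and their multiplicative guarantee calls for relative errors of order $1/n$. \citet{KKS} show that the same Lipschitz constant can be attained in a parametric model. No estimator based on at most $n$ binary decisions is accurate enough for bounds of this size to be useful.

Other approaches work in settings where the difficulty is absent or where more data are available. The regret theory of \citet{KT} and \citet{AW} has no spillovers. \citet{Viviano} allows local spillovers, with bounds that grow with the maximal degree, and \citet{Cao} study seeding under weak propagation. \citet{Wen} and \citet{WBBR} learn from many successive campaigns. \citet{AMS}, \citet{EEMR}, and \citet{Sadler} ask how much must be known about the network itself. We take the network as known, and study one campaign in which the only data are the decisions of its own leaders.

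Our main contribution is the minimax regret of this problem. We assume that the transmission law is known, that participants transmit at least as fast as non-participants, and that decisions are independent with log-odds in the class of \citet{WGO}, with smoothness $\beta$, $d$ covariates, and embeddings of dimension at most $d$. Regret is the share of expected participation lost relative to the best set of $k$ leaders under the true model. Define
\begin{equation}
\psi(n,k)=\left(\frac{n^{\beta+d}}{k^{2\beta+d}}\right)^{\frac{1}{3\beta+2d}}.\label{eq:psi}
\end{equation}
On every network and for every horizon, some policy has regret $O(\psi(n,k))$. When $k$ is at most a small fixed share of $n$, there are networks and horizons for which every policy has regret of order at least $\min\{1,\psi(n,k)\}$. The worst case also obeys a zero--one law at the budget $n^{(\beta+d)/(2\beta+d)}$. To our knowledge, these are the first matching bounds for learning to seed a diffusion from a single campaign.

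The upper bound rests on a stability theorem. Suppose that every household's log-odds is estimated to accuracy $\varepsilon$ in $L_p$, for some $p>2$. If the planner optimizes under the estimate and draws a small share of the leaders at random, then regret is $O(\varepsilon\sqrt{n/k})$. The number of links does not appear, even though one household's decision acts on all of its links at once. When $k$ is proportional to $n$, diffusion thus magnifies estimation error by at most a constant factor. Without the random leaders, the same rule can lose almost everything.

Several tools come from elsewhere. We use the reverse reachable sets of \citet{BBCL}. The random leaders play the part of the ghost field in percolation \citep{AB}, and recall the extra random seeds of \citet{AMS}. Comparing two models along an exploration process is a known device in percolation \citep{DM}. Our pilot stage follows the information-based designs of \citet{Lindley}, with information measured at many scales as in \citet{AAV}. We pass from Bayesian to minimax regret as in \citet{BDKP}.

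Section \ref{sec:model} describes the model and the policies. Section \ref{sec:upper} gives the upper bounds, and Section \ref{sec:lower} shows that they cannot be improved. Section \ref{sec:conclusion} concludes. Proofs are in the appendix.

Vectors are written in bold, $[n]=\{1,\ldots,n\}$, $a\wedge b=\min\{a,b\}$, and $a_+=\max\{a,0\}$. The logistic function is $\Lambda(t)=e^t/(1+e^t)$. The letters $c$ and $C$ stand for positive constants that may change between appearances. They never depend on $n$, $k$, the network, or the horizon. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Seeding with network heterogeneity\label{sec:model}}

We first describe participation and diffusion, and then the planner's problem and our policy.

\subsection{Network heterogeneity and diffusion}

Household $i\in[n]$ has covariates $\x_i\in[-1,1]^d$ and a set $\N(i)$ of neighbors from whom it can hear. The network may be directed or undirected. Both the covariates and the network are treated as fixed. Following \citet{WGO}, put $\boldsymbol h_i^{(0)}=\x_i$ and
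\begin{equation}
\boldsymbol h_i^{(l)}=\boldsymbol f^{(l)}\Big(\boldsymbol h_i^{(l-1)},\ \frac{1}{|\N(i)|}\sum_{j\in\N(i)}\boldsymbol h_j^{(l-1)}\Big),\qquad l\in[L],\label{eq:gnn}
\end{equation}
where an empty average is zero. The last layer is scalar, and $z_i=h_i^{(L)}$ is the network heterogeneity of household $i$. The variable $y_i\in\{0,1\}$ records whether $i$ would participate if informed, and $\Pr(y_i=1)=\Lambda(z_i)$.

For $j\in\N(i)$, let $\tau_{ij}(1)$ and $\tau_{ij}(0)$ be the times that $j$, once informed, takes to tell $i$ when $j$ does and does not participate. The realized delay is $\tau_{ij}(y_j)$, and an infinite delay means that $j$ never tells $i$. Let $\rho(j,v)$ be the smallest total realized delay of a path from $j$ to $v$, with $\rho(v,v)=0$. Fix a horizon $T\in(0,\infty]$. If the leaders form the set $S$, total participation is
\[
Y(S)=\sum_{v=1}^n y_v\,\I\Big\{\min_{j\in S}\rho(j,v)<T\Big\}.
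\]
We write
\[
W_{\z}(S)=\E_{\z}[Y(S)],\qquad W^*_{\z}(k)=\max_{|S|\le k}W_{\z}(S).
\]
These definitions apply to any $\z\in\mathbb R^n$, whether or not it has the form (\ref{eq:gnn}).

\subsection{Seeding policies\label{sub:policies}}

The planner knows the \textit{environment}, which consists of the network, the covariates, the law of the delays, and the horizon. She does not know $\z$. A \textit{policy} $\pi$ informs at most $k$ households in sequence, where $1\le k\le n$. It sees each leader's decision before choosing the next, and it may randomize. Diffusion starts after the last leader has been chosen. With $S_\pi$ the final set of leaders, the regret is
\[
\Reg(\pi,\z)=1-\frac{\E_{\z}[Y(S_\pi)]}{W^*_{\z}(k)}.
\]
The benchmark knows all participation probabilities and chooses its leaders at once. Every observation costs the planner one leader.

Our policy is built on the following rule. Given an estimate $\hat{\z}$, an accuracy $\varepsilon>0$, and a budget $k$, set
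\[
\kappa=\varepsilon\sqrt{n/k},\qquad r=\lfloor k(\kappa\wedge\tfrac12)\rfloor .
\]
The \textit{randomized plug-in rule} selects a set that attains $W^*_{\hat{\z}}(k-r)$, and adds $r$ households drawn independently and uniformly from $[n]$. We denote the result by $\hat S$.

To obtain the estimate, take a finitely supported prior on $\z$, and put
\begin{equation}
p=2+\Big(1\wedge\frac d\beta\Big),\qquad \varepsilon=(nk)^{-\frac{\beta}{6\beta+4d}}.\label{eq:tuning}
\end{equation}
The \textit{pilot policy} has two stages.
\begin{enumerate}
\item As long as some uninformed household $j$ has a posterior $p$-th absolute central moment of $z_j$ above $\varepsilon^p$, inform the first such household and update the posterior. If this would take more than $k/2$ leaders, give up and inform nobody else.
\item If the first stage ends after $m\le k/2$ leaders, hold their decisions at the observed values. Apply the randomized plug-in rule with the posterior mean as $\hat{\z}$, accuracy $\varepsilon$, and budget $k-m$.
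\end{enumerate}

\section{Theoretical property\label{sec:upper}}

This section bounds the regret of the two procedures. Let $\mathcal W^{\beta,\infty}_\eta$ be the set of functions on a cube whose weak partial derivatives of orders $0,\ldots,\beta$ have essential sup norms summing to at most $\eta$.

\subsection{Assumption I}
\begin{enumerate}
\item The vector $\z$ is generated by (\ref{eq:gnn}). Each hidden layer has a fixed dimension at most $d$ and coordinates in $[-1,1]$, and the last layer takes values in $[-M,M]$. Every coordinate of every $\boldsymbol f^{(l)}$ lies in $\mathcal W^{\beta,\infty}_\eta$. The positive integers $\beta,d,L$ and the positive numbers $\eta,M$ are fixed and known. We denote the set of all such vectors by $\mathcal Z$.
\item Given $\z$, the decisions $y_1,\ldots,y_n$ are independent.
\item The array $\boldsymbol\tau=(\tau_{ij}(0),\tau_{ij}(1))$ has a known law that does not depend on $\z$, and it is independent of the decisions. On every link, $0<\tau_{ij}(1)\le\tau_{ij}(0)\le\infty$.
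\end{enumerate}

Assumption I 1 is the smoothness condition of \citet{WGO}, with embeddings no wider than the covariates. For wider embeddings, our upper bound holds with $d$ replaced by the largest dimension. No relation between $\beta$ and $d$ is imposed.

Assumption I 2 lets a household's participation probability depend on its surroundings, but not on the realized choices of its peers. It thus excludes endorsement effects and unobserved common shocks.

Assumption I 3 says that participating never slows a household down. Delays may be heterogeneous and arbitrarily dependent across links. None of the three conditions restricts the degrees or requires the network to split into villages.

\textbf{Remark} [Motivating example]: In the information model of \citet{BCDJ}, an informed household tells each neighbor in each period with probability $q_1$ if it participates and $q_0\le q_1$ otherwise. The delays are then geometric, and they can be coupled to satisfy Assumption I 3. Delays in $\{1,\infty\}$ with $T=\infty$ give cascades in which each household has one chance to tell each neighbor. Such cascades may be subcritical, critical, or supercritical. $\square$

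\subsection{Rate of regret}

The first theorem converts estimation error into regret. It is proved in Appendix \ref{app:stability}.

\begin{thm}\label{thm:stability}
Suppose that Assumptions I 2 and 3 hold, and let $2<p\le4$. Let $\z$ and $\hat{\z}$ take values in $[-M,M]^n$, with at least one of them non-random, and suppose that
\[
\max_{j\in[n]}\E|\hat z_j-z_j|^p\le\varepsilon^p .
\]
Then, for every $1\le k\le n$, the randomized plug-in rule satisfies
\[
\E\left[1-\frac{W_{\z}(\hat S)}{W^*_{\z}(k)}\right]\le C\varepsilon\sqrt{\frac nk},
\]
where $C$ depends only on $p$ and $M$. For $p=2$, the bound holds with an extra factor $\log(2+1/\kappa)$. Both statements remain true when the decisions on a set $I\ne[n]$ are held at known values, and the maximum is then needed only over $j\notin I$.
\end{thm}

The theorem has a frequentist reading, in which $\hat{\z}$ is estimated from other villages, and a Bayesian reading, in which $\z$ is drawn from a posterior. In either case, the errors may be arbitrarily correlated across households. Accuracy is required household by household, but only in $L_p$, so some realized errors may be large.

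The intuition is as follows. If a household can be reached from many others, then a random leader reaches it under both models. If it can be reached from fewer than $s$ others, then a search that reads about $s$ decisions establishes this fact, however dense the network is. Those decisions separate the two models by about $\varepsilon\sqrt s$. Finally, an optimal set of leaders seldom misses a household for which $s$ is far above $n/k$, since moving one leader would otherwise be profitable. The scale $s=n/k$ therefore dominates.

The second theorem accounts for the cost of obtaining the estimate. It is proved in Appendix \ref{app:upper}.

\begin{thm}\label{thm:upper}
Under Assumption I, there is a constant $C$, depending only on $(\beta,d,L,\eta,M)$, such that the following hold in every environment and for every $1\le k\le n$.
\begin{enumerate}
\item[(i)] For every finitely supported prior on $\mathcal Z$, the prior mean of the regret of the pilot policy is at most $C\psi(n,k)$.
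\item[(ii)] There is a policy $\pi$ with $\sup_{\z\in\mathcal Z}\Reg(\pi,\z)\le C\psi(n,k)$.
\end{enumerate}
\end{thm}

The rate balances two losses. Reaching accuracy $\varepsilon$ takes $O(\varepsilon^{-2-2d/\beta})$ of the $k$ leaders on average, and the remaining error costs $O(\varepsilon\sqrt{n/k})$. The number of layers affects only the constant. The policy in part (ii) comes from the minimax theorem, and we do not have it in closed form. Both parts use exact optimization over sets of leaders, which is NP-hard even when $\z$ is known \citep{KKT}.

\section{Minimax optimality\label{sec:lower}}

This section shows that no policy improves on Theorem \ref{thm:upper} in the worst case.

\subsection{Setup}

Define
\[
\mathcal R(n,k)=\sup_{\text{environments}}\ \inf_\pi\ \sup_{\z\in\mathcal Z}\Reg(\pi,\z),
\]
where the first supremum runs over all environments with $n$ households that satisfy Assumption I. The policy may be tailored to the environment. For the lower bounds, the transmission law of the motivating example is enough.

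\subsection{Assumption II}

For fixed $0<q_0<q_1\le1$, the delay $\tau_{ij}(y)$ is geometric on $\{1,2,\ldots\}$ with success probability $q_y$. The pairs $(\tau_{ij}(0),\tau_{ij}(1))$ are independent across directed links.

\subsection{Minimax rate and budget threshold}

Let $k_n^*=n^{(\beta+d)/(2\beta+d)}$, which is the budget at which $\psi(n,k)=1$. The constants below may also depend on $q_0$ and $q_1$. The next theorem is proved in Appendix \ref{app:lower}.

\begin{thm}\label{thm:lower}
Suppose that Assumptions I and II hold.
\begin{enumerate}
\item[(i)] There are $c_0,c>0$ such that, for all $1\le k\le c_0n$, some undirected forest, with suitable covariates and a horizon $T\asymp n/k$, satisfies
\[
\inf_\pi\sup_{\z\in\mathcal Z}\Reg(\pi,\z)\ge c\,(1\wedge\psi(n,k)).
\]
\item[(ii)] If $n\to\infty$ and $k/k_n^*\to0$, then there are undirected forests, covariates, and horizons for which the left side tends to one.
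\end{enumerate}
\end{thm}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the main result.

\begin{cor}\label{cor:main}
Under Assumption I, uniformly over $1\le k\le c_0n$,
\[
\mathcal R(n,k)\asymp\min\left\{1,\ \left(\frac{n^{\beta+d}}{k^{2\beta+d}}\right)^{\frac{1}{3\beta+2d}}\right\}.
\]
Moreover, as $n\to\infty$, $\mathcal R(n,k)\to0$ if $k/k_n^*\to\infty$, and $\mathcal R(n,k)\to1$ if $k/k_n^*\to0$.
\end{cor}

When a small fixed share of households is informed, the minimax regret is of order $n^{-\beta/(3\beta+2d)}$, and a bounded horizon attains it. For smaller budgets, the hard environments have longer horizons. We do not claim that the rate is sharp for a fixed horizon when $k=o(n)$.

The threshold exceeds $\sqrt n$ for every $\beta$. Hence a sample that is ample for estimation can be useless for seeding. With $k=\sqrt n$ leaders, the first stage of the pilot policy can make the posterior uncertainty about every uninformed household vanish (Appendix \ref{app:pilot}). Yet, in the worst case, every policy obtains a vanishing share of the attainable participation.

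The last result shows that the rate in Theorem \ref{thm:stability} is sharp, and that the random leaders cannot simply be dropped from the rule. It is proved in Appendix \ref{app:prop}.

\begin{prop}\label{prop:sharp}
Suppose that Assumptions I 2, I 3, and II hold. All vectors below lie in $[-M,M]^n$.
\begin{enumerate}
\item[(i)] For $1\le k\le c_0n$ and $\varepsilon>0$, there are an environment and a vector $\hat{\z}$ with the following property. Every randomized choice of $k$ leaders that uses no observed decisions has regret at least $c(1\wedge\varepsilon\sqrt{n/k})$ at some $\z$ with $\|\z-\hat{\z}\|_\infty\le\varepsilon$.
\item[(ii)] For large $n$ and $k=\lfloor n/\log n\rfloor$, there are an environment and vectors with $\|\z-\hat{\z}\|_\infty\le2n^{-1/8}$ such that every set $S$ attaining $W^*_{\hat{\z}}(k)$ has $W_{\z}(S)\le CW^*_{\z}(k)/\log n$.
\end{enumerate}
\end{prop}

In part (ii), the regret of the plain plug-in rule tends to one, while that of the randomized rule tends to zero.

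\section{Conclusion\label{sec:conclusion}}

We have found the worst-case cost of learning whom to seed from the leaders' own decisions, when decisions are independent and the network and transmission law are known. The analysis suggests three uses for the budget. Some leaders should go where participation is most uncertain, most should maximize estimated total participation, and some should be drawn at random. Unknown transmission laws, endorsement effects, and efficient algorithms with the same statistical rate remain open.

\appendix
\newpage
\section*{Appendix}

\section{Definitions and supporting lemmas}

Throughout, $\underline\mu=\Lambda(-M)$ and all log-odds lie in $[-M,M]$. Definition \ref{def:source} and Lemmas \ref{lem:budget} and \ref{lem:search} also apply when the decisions on a set $I$ are held at known values.

\begin{defn}\label{def:source}
[Source sets] Let $R_v=\{j:\rho(j,v)<T\}$ if $y_v=1$, and $R_v=\emptyset$ otherwise. Define a measure on the subsets of $[n]$ by $\nu_{\z}(\{R\})=\sum_v\Pr_{\z}(R_v=R)$. Then $W_{\z}(S)=\nu_{\z}\{R:R\cap S\ne\emptyset\}$.
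\end{defn}

\begin{lem}\label{lem:budget}
Let $1\le k\le n$.
\begin{enumerate}
\item[(a)] $W^*_{\z}(k)/k$ is nonincreasing in $k$.
\item[(b)] If $S$ attains $W^*_{\z}(k)$, then $\int|R|\,\I\{R\cap S=\emptyset\}\,d\nu_{\z}\le(n/k)W^*_{\z}(k)$.
\item[(c)] If $s\ge n/k$, then $\int(|R|\wedge s)\,d\nu_{\z}\le2sW^*_{\z}(k)$.
\end{enumerate}
\end{lem}

\begin{proof}
If a set of size $k'\ge k$ meets $R$, then a uniform subset of size $k$ meets $R$ with probability at least $k/k'$. This gives (a). By (a), for every $j$,
\[
\nu_{\z}\{R:j\in R,\ R\cap S=\emptyset\}=W_{\z}(S\cup\{j\})-W_{\z}(S)\le W^*_{\z}(k)/k .
\]
Summing over $j$ gives (b). For (c), a sample of $k$ independent uniform households meets $R$ with probability at least $1-e^{-k|R|/n}\ge\frac12(1\wedge|R|/s)$.
\end{proof}

\begin{lem}\label{lem:search}
For each $v$ and each integer $s\ge1$, there is a procedure, not depending on $\z$, that sees $\boldsymbol\tau$ and then reads decisions outside $I$ one at a time, with two properties. First, it either finds that $|R_v|\ge s$ or finds $R_v$ itself. Second, it reads the value $1$ at most $|R_v|\wedge s$ times.
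\end{lem}

\begin{proof}
We run Dijkstra's algorithm backward from $v$, and read each decision as late as possible. Read $y_v$ unless it is known. If $y_v=0$, stop. Otherwise, settle $v$ at distance zero. At any later step, let $\tilde y_j=y_j$ if $y_j$ is known or has been read, and $\tilde y_j=1$ otherwise. Give each unsettled $j$ the label
\[
\min\{\tau_{ij}(\tilde y_j)+\rho(i,v):\ i\text{ is settled},\ j\in\N(i)\}.
\]
Stop if $s$ households are settled or no label is below $T$. Otherwise, take the first $j$ with the smallest label. If $y_j$ is already available, settle $j$. If not, read it; then settle $j$ if $y_j=1$, and recompute the labels if $y_j=0$.

By Assumption I 3, each label is at most the label computed with the true decisions. The two agree for a household at the moment when it is settled. That household therefore also has the smallest true label, so it is settled at its correct distance and belongs to $R_v$. Likewise, if no label is below $T$, then no unsettled household belongs to $R_v$. Finally, each reading of the value $1$ settles a new household.
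\end{proof}

The next lemma is in the spirit of the bounds on Hellinger-type distances in \citet{DV}. We give a direct proof.

\begin{lem}\label{lem:lr}
Consider a procedure that sees $\boldsymbol\tau$ and reads distinct decisions $y_{j_1},\ldots,y_{j_N}$, where each index and the choice to stop depend only on what has been seen. Let $\mathcal L$ be the likelihood ratio of its record under $\z$ relative to $\z^\circ$, and let $V=\sum_{t\le N}(z_{j_t}-z^\circ_{j_t})^2$. For $2\le p\le4$,
\[
\E_{\z^\circ}|\mathcal L^{1/p}-1|^p\le C\,\E_{\z^\circ}[V^{p/2}].
\]
\end{lem}

\begin{proof}
Work under $\z^\circ$, and put $\delta_j=z_j-z_j^\circ$. The likelihood ratio $\mathcal L_t$ after $t$ readings is a martingale, and $\log\mathcal L_t$ has jumps of size at most $2M$. Since $0\le\Lambda'\le1/4$, Taylor's theorem gives
\[
|\log\mathcal L_t-U_t|\le V/8,\qquad U_t=\sum_{u\le t}\delta_{j_u}\big(y_{j_u}-\Lambda(z^\circ_{j_u})\big).
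\]
The martingale $U_t$ has quadratic variation at most $V$. Let $\Xi=\max_t|\log\mathcal L_t|$.

On $\{\Xi\le1\}$, we have $|\mathcal L^{1/p}-1|^p\le C\Xi^p$. On $\{\Xi>1\}$, we have $|\mathcal L^{1/p}-1|^p\le1+\mathcal L$. Optional stopping at the first $t$ with $|\log\mathcal L_t|>1$ yields $\E[\mathcal L\,\I\{\Xi>1\}]\le e^{1+2M}\Pr(\Xi>1)$. Hence
\[
\E|\mathcal L^{1/p}-1|^p\le C\,\E[(1\wedge\Xi)^p]\le C\,\E\Big[\big(\max_t|U_t|+\sqrt V\big)^p\Big].
\]
The Burkholder--Davis--Gundy inequality \citep{Burkholder} states that $\E\max_t|U_t|^p$ is at most a constant times the $(p/2)$-th moment of the quadratic variation. This completes the proof.
\end{proof}

\begin{lem}\label{lem:condition}
Let $|I|\le k$, and let $W^*_{\z}(k\mid\boldsymbol y_I)$ be the optimal value when the decisions on $I$ are held at given values $\boldsymbol y_I$. Then $W^*_{\z}(k\mid\boldsymbol y_I)\le2W^*_{\z}(k)/\underline\mu$.
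\end{lem}

\begin{proof}
Fix $S$ with $|S|\le k$, and condition on $\boldsymbol\tau$ and on the decisions outside $I$. Suppose that $v$ is counted in $Y(S\cup I)$ under the given values on $I$. Now redraw the decisions on $I$. If $v\in I$, it is counted whenever $y_v=1$. If $v\notin I$, take a path to $v$ from $S\cup I$ with delay below $T$, and keep the part that starts at its last member $j$ of $S\cup I$. This part is still fast enough if $j\notin I$ or $y_j=1$. In both cases, $v$ is counted with probability at least $\underline\mu$. Thus $\underline\mu\,W_{\z}(S\mid\boldsymbol y_I)\le W_{\z}(S\cup I)$, which is at most $2W^*_{\z}(k)$ by Lemma \ref{lem:budget}(a).
\end{proof}

\begin{lem}\label{lem:entropy}
For every $\epsilon>0$, the set $\mathcal Z$ can be partitioned into at most $\exp(C\epsilon^{-2d/\beta})$ parts of diameter at most $\epsilon$ in $\|\cdot\|_\infty$.
\end{lem}

\begin{proof}
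One part suffices if $\epsilon\ge2M$. By \citet{KoT}, the ball $\mathcal W_\eta^{\beta,\infty}$ on a cube of dimension at most $2d$ can be partitioned into at most $\exp(Cu^{-2d/\beta})$ parts of sup-norm diameter $u$. There are at most $Ld$ coordinate functions. Each is $\eta$-Lipschitz for the maximum norm, and averaging over neighbors does not increase that norm. So, if corresponding coordinate functions of two models differ by at most $u$, then their outputs differ by at most $u(1+\eta+\cdots+\eta^{L-1})$. Take $u$ proportional to $\epsilon$.
\end{proof}

\begin{lem}\label{lem:increment}
Suppose that a policy has informed the set $S$ and next informs $u\notin S$. Conditionally on its history, the expectation of $Y(S\cup\{u\})-Y(S)$ is at most $W_{\z}(\{u\})$.
\end{lem}

\begin{proof}
A newly counted household is reached in time from $u$ by a path that avoids $S$. The number of participants reachable by such paths is at most $Y(\{u\})$. It depends only on $\boldsymbol\tau$ and on the decisions outside $S$, whose law is unchanged by the conditioning.
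\end{proof}

\section{Proof of Theorem \ref{thm:stability}\label{app:stability}}

The proof has four steps. We may assume $\kappa\le1/2$, as the bound is trivial otherwise. Of the two vectors $\z$ and $\hat{\z}$, call the non-random one $\z^\circ$ and the other $\z^\bullet$. Write $\E_\bullet$ for the expectation over $\z^\bullet$. Put $w^\circ=W^*_{\z^\circ}(k)$, which is positive because $I\ne[n]$. Let $w_{\max}$ and $w_{\min}$ be the larger and the smaller of $w^\circ$ and $W^*_{\z^\bullet}(k)$.

\subsection{Step 1: main decomposition}

Let $(\z',\z'')$ be the pair $(\z^\circ,\z^\bullet)$ in either order, and let $S'$ attain $W^*_{\z'}(k-r)$. The set $S'$ and the $r$ random leaders all miss $R$ with probability
\[
\omega(R)=\I\{R\cap S'=\emptyset\}\,(1-|R|/n)^r .
\]
Their expected value under a vector $\boldsymbol\zeta$ is therefore $F(\boldsymbol\zeta)=\int(1-\omega)\,d\nu_{\boldsymbol\zeta}$, and $F(\boldsymbol\zeta)\le W^*_{\boldsymbol\zeta}(k)$.

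Let $s_i=2^i\lceil n/k\rceil$, where $i$ runs from zero to the first index with $s_i>n$. Define
\[
g_0(R)=1-\omega(R)\I\{|R|<s_0\},\qquad g_i(R)=\omega(R)\I\{s_{i-1}\le|R|<s_i\}\quad(i\ge1).
\]
Then
\begin{equation}
F(\boldsymbol\zeta)=\int g_0\,d\nu_{\boldsymbol\zeta}-\sum_{i\ge1}\int g_i\,d\nu_{\boldsymbol\zeta}.\label{eq:decomp}
\end{equation}
Each $g_i$ is constant on the sets of size at least $s_i$. Moreover,
\[
0\le g_i\le\gamma_i:=\exp(1-2^{i-1}\kappa).
\]
For $i=0$ this holds because $\gamma_0\ge1$. For $i\ge1$, use $\omega(R)\le e^{1-(r+1)|R|/n}$, together with $r+1\ge\kappa k$ and $s_{i-1}\ge2^{i-1}n/k$.

\subsection{Step 2: bound each term under $\z'$}

By Lemma \ref{lem:budget}(c),
\[
\int g_0\,d\nu_{\z'}\le F(\z')+\nu_{\z'}\{|R|\ge s_0\}\le3W^*_{\z'}(k).
\]
For $i\ge1$, Lemma \ref{lem:budget}(b) with budget $k-r\ge k/2$ gives
\[
\int g_i\,d\nu_{\z'}\le\frac{2n}{ks_{i-1}}W^*_{\z'}(k).
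\]
Hence, for all $i\ge0$,
\begin{equation}
\int g_i\,d\nu_{\z'}\le4\cdot2^{-i}w_{\max}.\label{eq:mass}
\end{equation}

\subsection{Step 3: compare the two models at each scale}

Run the procedure of Lemma \ref{lem:search} for household $v$ with $s=s_i$. Let $N_v$ be its number of readings, and let $\mathcal L_v$ be the likelihood ratio of its record under $\z^\bullet$ relative to $\z^\circ$. Put
\[
D_i=\frac1{w^\circ}\sum_v\E_{\z^\circ}|\mathcal L_v^{1/p}-1|^p,
\]
which is a function of $\z^\bullet$. The record determines $g_i(R_v)$. Therefore $\int g_i\,d\nu_{\z^\bullet}=\sum_v\E_{\z^\circ}[g_i(R_v)\mathcal L_v]$, and Minkowski's inequality gives
\begin{equation}
\left|\Big(\int g_i\,d\nu_{\z'}\Big)^{1/p}-\Big(\int g_i\,d\nu_{\z''}\Big)^{1/p}\right|\le(\gamma_iD_iw^\circ)^{1/p}.\label{eq:mink}
\end{equation}
This holds for each value of $\z^\bullet$, so it does not matter that $g_i$ may depend on $\z^\bullet$.

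We next bound $\E_\bullet D_i$. The procedure and its law under $\z^\circ$ do not involve $\z^\bullet$. For a fixed record, Jensen's inequality gives $\E_\bullet V^{p/2}\le\varepsilon^pN_v^{p/2}$. By Lemma \ref{lem:lr} and Fubini's theorem,
\[
\E_\bullet D_i\le\frac{C\varepsilon^p}{w^\circ}\sum_v\E_{\z^\circ}[N_v^{p/2}].
\]
Given the past, each reading equals $1$ with probability at least $\underline\mu$. Lemma \ref{lem:search} thus implies
\[
\E_{\z^\circ}N_v\le\E_{\z^\circ}[|R_v|\wedge s_i]/\underline\mu .
\]
For the same reason, the conditional expectation of the number of remaining readings never exceeds $s_i/\underline\mu$. As $N_v^2\le2\sum_{t\le N_v}(N_v-t+1)$, it follows that $\E_{\z^\circ}N_v^2\le(2s_i/\underline\mu)\,\E_{\z^\circ}N_v$.

For $2\le p\le4$, we have $(N_v/s_i)^{p/2}\le N_v/s_i+(N_v/s_i)^2$. Lemma \ref{lem:budget}(c) now gives $\sum_v\E_{\z^\circ}N_v^{p/2}\le Cs_i^{p/2}w^\circ$. Since $\varepsilon^2s_i\le2^{i+1}\kappa^2$, we obtain
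\begin{equation}
\E_\bullet D_i\le C(2^i\kappa^2)^{p/2}.\label{eq:D}
\end{equation}

\subsection{Step 4: revisit the main decomposition}

If $|a^{1/p}-b^{1/p}|\le u^{1/p}$ for nonnegative $a,b,u$, then $|a-b|\le C(a^{1-1/p}u^{1/p}+u)$. Combining this with (\ref{eq:decomp})--(\ref{eq:mink}) gives $|F(\z')-F(\z'')|\le\Gamma_0w_{\max}$, where
\[
\Gamma_0=C\sum_i\Big\{2^{-i(1-1/p)}(\gamma_iD_i)^{1/p}+\gamma_iD_i\Big\}
\]
is the same for both orders of the pair. By (\ref{eq:D}) and Jensen's inequality,
\[
\E_\bullet\Gamma_0\le C\kappa\sum_{i\ge0}2^{-i(1/2-1/p)}\gamma_i^{1/p}+C\kappa^{p/2}\sum_{i\ge0}(2^i\kappa)^{p/2}\gamma_i .
\]
The second sum is bounded by a constant. The first is bounded by a constant if $p>2$, and by $C\log(2+1/\kappa)$ if $p=2$.

Let $\Gamma=\Gamma_0+\kappa$. Lemma \ref{lem:budget}(a) gives $F(\z')\ge(1-\kappa)W^*_{\z'}(k)$. Hence, for both orders,
\begin{equation}
W^*_{\z''}(k)\ge F(\z'')\ge W^*_{\z'}(k)-\Gamma w_{\max}.\label{eq:both}
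\end{equation}
First take $\z'$ to be the vector with the larger optimal value. This gives $w_{\min}\ge(1-\Gamma)w_{\max}$. Then take $\z'=\hat{\z}$ and $\z''=\z$. Now $F(\z)$ is the mean of $W_{\z}(\hat S)$ over the random leaders, and (\ref{eq:both}) gives $F(\z)\ge(1-2\Gamma)w_{\max}$. As $F(\z)\ge0$, we conclude that $1-F(\z)/W^*_{\z}(k)\le2\Gamma$. Taking $\E_\bullet$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:upper}\label{app:upper}}

Fix a finitely supported prior. In Steps 1 and 2, expectations include the draw of $\z$ unless they carry the subscript $\z$. Put $\alpha=2d/\beta$, and note that $2<p<2+\alpha$ and $p\le3$.

\subsection{Step 1: bound the length of the pilot\label{app:pilot}}

Let $m\le n$ be the number of leaders that the first stage would use if it had no limit. We show that, for any $\varepsilon>0$,
\begin{equation}
\E[m]\le C\varepsilon^{-2-\alpha}.\label{eq:pilot}
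\end{equation}

For $i\ge0$, put $\epsilon_i=2^i\varepsilon/8$. Let $Z_i$ be the part that contains $\z$ in the partition of Lemma \ref{lem:entropy} at scale $\epsilon_i$. Let $H_t(Z_i)$ be its posterior Shannon entropy after $t$ leaders, and define
\[
\Phi_t=\sum_{i\ge0}\epsilon_i^{p-2}H_t(Z_i).
\]
Then $\Phi_t\ge0$, and $\Phi_0\le C\sum_i\epsilon_i^{p-2-\alpha}\le C\varepsilon^{p-2-\alpha}$.

Suppose that household $j$ is informed next, and write $\E_t$ for the current posterior expectation. The expected fall in $H_t(Z_i)$ is the posterior mutual information between $Z_i$ and $y_j$. Let $\mu_i=\E_t[\Lambda(z_j)\mid Z_i]$, and let $\mu_i'$ be the same function of an independent posterior draw $\z'$. By Pinsker's inequality, the mutual information is at least
\[
2\,\mathrm{Var}_t(\mu_i)=\E_t(\mu_i-\mu_i')^2 .
\]

Now $\Lambda^{-1}(\mu_i)$ lies in $[-M,M]$ and within $\epsilon_i$ of $z_j$. Put $\Delta=|z_j-z_j'|$. If $\Delta\ge\varepsilon/2$, there is an $i\ge0$ with $4\epsilon_i\le\Delta<8\epsilon_i$, and for this $i$ we have $|\mu_i-\mu_i'|\ge c\Delta$. Therefore
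\[
\E_t[\Phi_t-\Phi_{t+1}]\ge c\,\E_t\big[\Delta^p\,\I\{\Delta\ge\varepsilon/2\}\big]\ge c\,(1-2^{-p})\varepsilon^p .
\]
The last step uses $\E_t\Delta^p\ge\E_t|z_j-\E_tz_j|^p>\varepsilon^p$, which follows from Jensen's inequality and the choice of $j$. Summing over $t<m$ gives $c\,\varepsilon^p\,\E[m]\le\Phi_0$, which is (\ref{eq:pilot}).

\subsection{Step 2: bound the Bayes regret}

Let $\mathcal H=(I,\boldsymbol y_I)$ be the history at the end of the first stage, so that $|I|\le k/2$. Given $\z$ and $\mathcal H$, the remaining decisions and the delays have their original law. Define
\[
\varrho=1-\frac{\E[Y(S_\pi)\mid\z,\mathcal H]}{W^*_{\z}(k\mid\boldsymbol y_I)}\in[0,1].
\]

If $m\le k/2$, apply Theorem \ref{thm:stability} conditionally on $\mathcal H$, with budget $k-m$. The posterior mean is non-random given $\mathcal H$, and the stopping rule supplies the moment condition. Adding $I$ to the leaders cannot lower participation. With Lemma \ref{lem:budget}(a), we obtain
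\[
\E[\varrho\mid\mathcal H]\le m/k+C\varepsilon\sqrt{n/k}.
\]
If $m>k/2$, then $\varrho\le1\le2m/k$. By (\ref{eq:pilot}) and (\ref{eq:tuning}),
\[
\E[\varrho]\le C\left(\frac{\varepsilon^{-2-\alpha}}{k}+\varepsilon\sqrt{\frac nk}\right)=2C\psi(n,k).
\]

The set that attains $W^*_{\z}(k)$ is feasible in every conditional problem, so $W^*_{\z}(k)\le\E_{\z}[W^*_{\z}(k\mid\boldsymbol y_I)]$. By Lemma \ref{lem:condition},
\[
W^*_{\z}(k)-\E_{\z}[Y(S_\pi)]\le\E_{\z}\big[\varrho\,W^*_{\z}(k\mid\boldsymbol y_I)\big]\le\frac{2}{\underline\mu}W^*_{\z}(k)\,\E_{\z}[\varrho].
\]
Divide by $W^*_{\z}(k)$ and average over the prior. This proves part (i).

\subsection{Step 3: remove the prior}

In a given environment, there are finitely many deterministic policies, and every policy is a mixture of them. Regret is bounded and is linear in the mixture. The minimax theorem for games in which one player has finitely many actions gives
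\[
\min_\pi\sup_{\z\in\mathcal Z}\Reg(\pi,\z)=\sup_\Pi\min_\pi\int\Reg(\pi,\z)\,d\Pi(\z),
\]
where $\Pi$ runs over finitely supported priors. Part (i) bounds the right side, which proves part (ii). \qed

\section{Proof of Theorem \ref{thm:lower}\label{app:lower}}

We build villages whose value depends sharply on a few households that are themselves poor leaders. The proof has five steps. The integer $b\ge25$ is fixed, and constants may depend on it.

\subsection{Step 1: a sensitive village}

A \textit{village} is a tree with a center and $b$ legs. Each leg is a path whose households are numbered $1,\ldots,4\ell$ outward from the center. Household $4\ell$ is a \textit{hub}, to which $J$ leaves are attached. We take $J=5b\ell$. There are then at most $J$ non-leaves, and at most $(b+1)J$ households in all. Households $2\ell+1,\ldots,3\ell$ on each leg are \textit{sensitive} and have log-odds $t$. All others have log-odds zero.

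A sender with log-odds $t$ has mean delay
\[
\theta(t)=\Lambda(t)/q_1+(1-\Lambda(t))/q_0,
\]
and $c\le-\theta'\le C$ on $[-1,1]$. Set $T=(4\ell+1)\theta(0)$. The delay from the center to a given leaf is a sum of $4\ell+1$ independent terms. It has mean $T+\ell(\theta(t)-\theta(0))$ and variance at most $C\ell$.

Let $t_0=K/\sqrt\ell$, where $K$ is a large constant, and suppose that $\ell$ exceeds a sufficiently large constant. By Chebyshev's inequality, this delay is below $T$ with probability at least $1-1/b$ when $t=t_0$, and with probability at most $1/b$ when $t=-t_0$. For every $|t|\le t_0$, it is below $T-2\ell$ with probability at most $1/b$.

Let $w(t)$ be the largest expected participation from a single leader in the village. Then
\begin{equation}
w(t_0)\ge(b-1)J/2,\qquad w(-t_0)\le3J,\label{eq:village}
\end{equation}
and
\begin{equation}
\text{a sensitive leader is worth at most }3J\text{ whenever }|t|\le t_0.\label{eq:sensitive}
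\end{equation}
The first bound is obtained by informing the center, since each leaf participates with probability $1/2$. For the other two, the non-leaves contribute at most $J$, and so do the leaves on the leader's own leg. Any other leaf must be reached through the center, and a sensitive leader needs more than $2\ell$ periods to get there. Each such leaf is therefore reached with probability at most $1/b$.

\subsection{Step 2: the network and the prior}

Take $-t_0\le t_-<t_+\le t_0$, and put $\delta=t_+-t_-$ and $w_\pm=w(t_\pm)$. For a small constant $c_1$, set
\[
\ell=\left\lfloor\frac{n}{10b^2(b+1)k}\right\rfloor,\qquad G=k\wedge\lfloor c_1\delta^{-2d/\beta}\rfloor,\qquad B=\lceil k/G\rceil\le2k/G .
\]
When $k/n$ is small enough, $\ell$ is large, $t_0\asymp\sqrt{k/n}$, and $G\ge1$. The network has $G$ groups, each group has $b$ cells, and each cell has $B$ villages. This uses at most $2kb(b+1)J\le n$ households. The rest are isolated and have log-odds zero.

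Draw $\sigma$ uniformly from $[b]^G$, and call cell $\sigma_g$ of group $g$ \textit{good}. Sensitive households have log-odds $t_+$ in good cells and $t_-$ elsewhere. Denote the resulting vector by $\z^\sigma$. Since there are at least $k$ good villages,
\begin{equation}
W^*_{\z^\sigma}(k)\ge kw_+ .\label{eq:oracle}
\end{equation}

We now choose covariates, not depending on $\sigma$, for which every $\z^\sigma$ lies in $\mathcal Z$. Assign to the $bG$ cells distinct points $(\boldsymbol u,\boldsymbol u')$ of a grid in $[0.7,0.9]^d\times[-0.9,-0.7]^d$, with spacing of order $G^{-1/(2d)}$. On each leg in a cell, let the covariates of households $2\ell,\ldots,3\ell+1$ alternate between $\boldsymbol u$ and $\boldsymbol u'$. All other covariates are zero.

Let $\bar{\x}_i$ be the average covariate vector of the neighbors of $i$. For a sensitive household, $(\x_i,\bar{\x}_i)$ equals $(\boldsymbol u,\boldsymbol u')$ or $(\boldsymbol u',\boldsymbol u)$. For every other household, one of the two vectors has maximum norm at most $0.45$.

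Let $\chi$ be a fixed smooth function that equals one on the box above and is supported in $[0.6,1]^d\times[-1,-0.6]^d$. For cell $a$ of group $g$, let $\phi_{g,a}$ be a smooth bump of height one at its grid point. Scale the bumps to the grid, with disjoint supports inside the larger box. Define
\[
f_0=t_-\chi+\delta\sum_g\phi_{g,\sigma_g},\qquad f(\x,\x')=f_0(\x,\x')+f_0(\x',\x).
\]
Then $z_i^\sigma=f(\x_i,\bar{\x}_i)$, and $f$ has Sobolev norm at most $C(t_0+\delta G^{\beta/(2d)})$.

Put $\lambda=\min\{1,M,\eta/2\}$. This norm is at most $\lambda^L$ once $c_1$ and $k/n$ are small. Let the first coordinate of the first layer be $f/\lambda^{L-1}$. Let each later layer multiply the household's own first coordinate by $\lambda$, and set all other coordinates to zero. This shows that $\z^\sigma\in\mathcal Z$.

\subsection{Step 3: bound what a policy can learn}

Fix a policy. Let $X_{g,a}$ be its number of leaders in cell $a$ of group $g$, and put $X_g=X_{g,\sigma_g}$. Let $Q_g$ be its number of sensitive leaders in group $g$, and put $Q=\sum_gQ_g$. Expectations now include the draw of $\sigma$. We claim that, for every $A>0$,
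\begin{equation}
\sum_g\E[X_g\wedge A]\le\frac kb+\frac{A\delta}{4}\sqrt{G\,\E[Q]}.\label{eq:info}
\end{equation}

The argument is a form of Assouad's method \citep[Chapter 2]{Tsybakov}. Let $P_\sigma$ be the law of the policy's history, and obtain $\sigma'$ from $\sigma$ by redrawing coordinate $g$. Two Bernoulli laws whose log-odds differ by $\delta$ have Kullback--Leibler divergence at most $\delta^2/8$. The chain rule and Pinsker's inequality therefore bound the total variation distance between $P_\sigma$ and $P_{\sigma'}$ by $(\delta/4)\sqrt{\E_\sigma Q_g}$. Since $\sigma'$ is also uniform,
\[
\E[X_g\wedge A]=\E\,\E_{\sigma'}[X_{g,\sigma'_g}\wedge A]\le\E\,\E_\sigma[X_{g,\sigma'_g}]+\frac{A\delta}{4}\sqrt{\E[Q_g]}.
\]
The first term on the right equals $b^{-1}\sum_a\E[X_{g,a}]$, because $\sigma'_g$ is independent of $\sigma$. Summing over $g$ and using the Cauchy--Schwarz inequality gives (\ref{eq:info}).

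\subsection{Step 4: proof of part (i)}

Take $b=25$, so that $w(-t_0)\le3J$, $w(t_0)\ge12J$, and $w\le26J$. Divide $[-t_0,t_0]$ into $h$ intervals of length $\delta=2t_0/h$, where $h\ge1$ is an integer. After the last grid point at which $w<6J$, the function $w$ rises by at least $6J$ in at most $h$ steps. We can therefore choose adjacent grid points $t_-<t_+$ with
\[
w_+\ge6J,\qquad w_+-w_-\ge6J/h\ge w_+/(5h).
\]
By (\ref{eq:sensitive}), a sensitive leader is worth at most $w_+/2$. A leader outside the good cells is worth at most $w_-$; this includes isolated households, as $w_-\ge1/2$. A cell has at most $5Bw_+$ households.

Let $\bar\varrho=1-\E[Y(S_\pi)]/(kw_+)$. By (\ref{eq:oracle}), the largest regret of the policy over $\mathcal Z$ is at least $\bar\varrho$. Write $Y(S_\pi)$ as the sum of the leaders' increments and apply Lemma \ref{lem:increment}. This gives
\begin{align}
\bar\varrho&\ge\frac{\E[Q]}{2k},\label{eq:a}\\
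\bar\varrho&\ge\frac1{5h}\Big(1-\frac1k\sum_g\E[X_g]\Big),\label{eq:b}\\
\bar\varrho&\ge\frac1k\sum_g\E[(X_g-20B)_+]-\frac14.\label{eq:c}
\end{align}
To see (\ref{eq:c}), call a leader late if she is chosen in a good cell that already has $20B$ leaders. Given $\sigma$, this is determined before her decision is seen. Each other leader adds at most $w_+$ in expectation. At most $k/(20B)$ cells have late leaders, so late leaders together add at most $5Bw_+\cdot k/(20B)=kw_+/4$.

Suppose that $\bar\varrho\le1/8$ and $\bar\varrho\le G/(3200\,\delta^2k)$. Then (\ref{eq:c}) gives $\sum_g\E[(X_g-20B)_+]\le3k/8$. Also, (\ref{eq:info}) and (\ref{eq:a}) give
\[
\sum_g\E[X_g\wedge20B]\le\frac k{25}+10k\delta\sqrt{\frac{2k\bar\varrho}{G}}\le\frac k{25}+\frac k4 .
\]
Thus $\sum_g\E[X_g]\le3k/4$, and (\ref{eq:b}) yields $\bar\varrho\ge1/(20h)$. In all cases,
\[
\bar\varrho\ge c\min\left\{\frac1h,\ \frac{G}{\delta^2k}\right\}.
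\]

Choose $h=\lceil1/\psi(n,k)\rceil$. If $G=k$, then $G/(\delta^2k)\ge c$. Otherwise, since $\delta^2\asymp k/(nh^2)$,
\[
\frac{G}{\delta^2k}\ge\frac ck\left(\frac{nh^2}{k}\right)^{\frac{\beta+d}{\beta}}=\frac ch\big(h\,\psi(n,k)\big)^{\frac{3\beta+2d}{\beta}}\ge\frac ch .
\]
Hence $\bar\varrho\ge c/h\ge c\,(1\wedge\psi(n,k))$, which proves part (i).

\subsection{Step 5: proof of part (ii)}

Fix any $b\ge25$ and take $t_\pm=\pm t_0$. If $k/k_n^*\to0$, then $k/n\to0$ and
\[
\frac{\delta^2k}{G}\le C\left(\frac kn+\Big(\frac{k}{k_n^*}\Big)^{\frac{2\beta+d}{\beta}}\right)\to0 .
\]
Using $A=B$ and $Q\le k$ in (\ref{eq:info}), we get $\sum_g\E[X_g\wedge B]\le k/b+o(k)$, uniformly over policies.

At most $X_g\wedge B$ good villages of group $g$ contain a leader. By (\ref{eq:village}) and Lemma \ref{lem:increment}, each leader outside the good cells adds at most $3J$ in expectation. So, for large $n$,
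\[
\E[Y(S_\pi)]\le3Jk+(b+1)J\big(k/b+o(k)\big)\le5Jk .
\]
By (\ref{eq:village}) and (\ref{eq:oracle}), every policy has regret at least $1-10/(b-1)$ at some $\z^\sigma$. Letting $b$ grow slowly enough with $n$ proves part (ii). \qed

\section{Proof of Proposition \ref{prop:sharp}\label{app:prop}}

For part (i), use the construction in Step 4 of Appendix \ref{app:lower} with $h=\lceil2t_0/\varepsilon\rceil$, so that $\delta\le\varepsilon$. Let $\hat{\z}$ equal $t_-$ on all sensitive households and zero elsewhere. A choice that uses no observed decisions is independent of $\sigma$, so $\sum_g\E[X_g]\le k/25$. Then (\ref{eq:b}) gives $\bar\varrho\ge c/h\ge c\,(1\wedge\varepsilon\sqrt{n/k})$.

For part (ii), take a single village with $b=\lceil\log n\rceil$ and $\ell=\lceil\sqrt n\rceil$, but now with $J=\lfloor n/(2b)\rfloor$ leaves per hub. Keep $T=(4\ell+1)\theta(0)$. The remaining households, of whom there are more than $k$, are isolated. Sensitive households have log-odds $n^{-1/8}$ under $\hat{\z}$ and $-n^{-1/8}$ under $\z$. All other log-odds are zero.

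The delays have uniformly exponential tails. By Bernstein's inequality and a union bound, each of the following holds with probability at least $1-n\exp(-cn^{1/4})$. Under $\hat{\z}$, the center reaches the whole village in time. Under $\z$, it reaches no leaf in time.

A set that attains $W^*_{\hat{\z}}(k)$ has at most one leader in the village. Otherwise, replacing its leaders there by the center and one unused isolated household would gain at least $1/2-o(1)$. Under $\z$, such a set is worth at most
\[
k+(1+4b\ell)+J+o(1)\le Cn/\log n .
\]
Informing the $b$ hubs instead is worth at least $q_0bJ/2\ge cn$. \qed

\end{document}
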